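# Two-step selection of Gaussian graphical models from adversarially corrupted data at the minimax threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** We study recovery of the signs of a $p\times p$ concentration matrix from $n$ Gaussian observations, after an adversary has inspected the sample and replaced a fraction $\varepsilon$ of it. We construct a two-step method that is sign consistent when the nonzero partial correlations exceed a constant multiple of $\sqrt{\log p/n}+\varepsilon$ and the maximum degree is at most a small multiple of $n/\log p$. No eigenvalue, irrepresentability or matrix norm condition is imposed. A lower bound shows that both terms of the threshold are necessary. For covariance matrices with bounded spectrum, a second two-step method runs in polynomial time and attains $\sqrt{\log p/n}+\varepsilon\log(e/\varepsilon)$, without a sample size quadratic in the degree.

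**Keywords** adversarial corruption, graphical model, least trimmed squares, sign consistency, two-step method

**MSC(2020)** 62H22, 62F35, 62C20

## 1 Introduction

The zeros of the concentration matrix $\Theta=\Sigma^{-1}$ of a Gaussian vector determine its conditional independence graph. A basic question is how strong the edges must be for this graph and its signs to be recoverable from $n$ observations, when there are $p$ variables and each has at most $l_0$ neighbors.

For uncorrupted data there are two main lines of work. The first uses penalized likelihood [18]. It includes the two-step method of Yang and Zhu [24], which screens by nodewise LASSO and then fits a weighted graphical LASSO. Their main result [24, Theorem 3.2] gives sign consistency under two eigenvalue conditions and an irrepresentability condition, provided that
$$\theta_{\min}\gtrsim K(\Gamma)\sqrt{\log(np)/n},\qquad n\gtrsim K(\Gamma)^2\|\Sigma\|_\infty^6\,l_0^2\log(np).\tag{1.1}$$
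Here $\theta_{\min}$ is the smallest nonzero $|\theta_{jk}|$, $S$ is the support of $\Theta$, $\Gamma=\Sigma\otimes\Sigma$, and $K(\Gamma)=\|\Gamma_{SS}^{-1}\|_\infty$. The second line uses regression [13]. Under a bounded spectrum, irrepresentability can be avoided by nonconvex penalties [12] or by debiasing [8, 19], which gives entrywise error of order $\sqrt{\log p/n}+l_0\log p/n$. Misra et al. [14] removed all eigenvalue conditions by exhaustive search, for partial correlations of order $\sqrt{l_0\log p/n}$. Kelner et al. [9] reached $\sqrt{\log p/n}$ for attractive models, matching the lower bound of [22].

The guarantees for corrupted data are weaker. Robust versions of the graphical LASSO and of CLIME are analyzed in [11, 23]. The entrywise bounds of Loh and Tan [11], proved for cellwise contamination, multiply $\sqrt{\log p/n}+\varepsilon$ by matrix norms that can grow with $l_0$. Coordinatewise trimming of gradients [10] gives Euclidean errors with a factor $\sqrt{l_0}$. The efficient sparse estimators of [1] avoid this factor in the corruption term, but use a sample size quadratic in the sparsity.

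In this paper, we show that the threshold for sign recovery is
$$\sqrt{\log p/n}+\varepsilon\tag{1.2}$$
up to absolute constants, throughout the range $n\gtrsim l_0\log p$ and without any condition on the spectrum. To our knowledge, no earlier method attains (1.2) in this range, even for a bounded spectrum. We also come within a factor $\log(e/\varepsilon)$ of the second term in polynomial time when the spectrum is bounded. There are two obstacles. The Euclidean error of a row of $\Theta$, and even its square, can be much larger than (1.2). Also, sample splitting does not provide independence, because the adversary sees all the observations.

Section 2 describes the methods and Section 3 states the results. Section 4 works out two examples, and Section 5 is a summary. The proofs are given in Appendix A.

## 2 Two-step methods for corrupted Gaussian graphical models

Let $x_1,\ldots,x_n$ be independent $\mathcal N_p(0,\Sigma)$ vectors, with $p\ge2$ and $\Sigma\succ0$. We observe $y_1,\ldots,y_n$, where $y_i\ne x_i$ for at most $\varepsilon n$ indices. These indices and the new values may depend on $\Sigma$ and on the whole clean sample. Let $X$ and $Y$ be the matrices with rows $x_i^\top$ and $y_i^\top$. The number $\varepsilon\in[0,1]$ is a known upper bound. Fix an error probability $\delta\in(0,1/4]$ and put
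$$\alpha=\sqrt{\log(p/\delta)/n}.$$

Let $S_j$ be the neighborhood of node $j$, and let $N_j=S_j\cup\{j\}$. We write $\|\cdot\|$ for the Euclidean norm and identify $\mathbb R^T$ with the vectors supported on $T$. Set
$$\|w\|_\Sigma^2=w^\top\Sigma w,\qquad \|u\|_T^2=u^\top(\Sigma_{TT})^{-1}u\quad(u\in\mathbb R^T).$$
The Schur complement formula and the identity $\Sigma\Theta e_j=e_j$ give
$$(\Sigma_{TT})^{-1}\preceq\Theta_{TT},\qquad (\Sigma_{TT})^{-1}e_j=\Theta e_j\quad\text{if }N_j\subseteq T.\tag{2.1}$$

The first method estimates $\|u\|_T^2$ from the optimal value of a least trimmed squares problem [20]. Let $h=\lceil n/2\rceil$, and let $\|z\|_{(h)}=\min_{|I|=h}\|z_I\|$ for $z\in\mathbb R^n$. For nonzero $u\in\mathbb R^T$, define
$$g_T(u)=\min\{\|Yw\|_{(h)}:w\in\mathbb R^T,\ u^\top w=1\}.$$
We calibrate this value against a standard Gaussian sample, in the spirit of [17]. For an $n\times D$ standard Gaussian matrix $Z$, the number
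$$\mu_D=\mathrm E\min\{\|Zw\|_{(h)}:w_1=1,\ \|w\|\le8\}$$
depends only on $n$ and $D$. Put
$$\hat Q_T(u)=\frac{\mu_{|T|}^2}{g_T(u)^2},\qquad \hat B_T(u,v)=\frac{\hat Q_T(u+v)-\hat Q_T(u-v)}4 .$$
As in [14], the scale of each variable is obtained from its best sparse regression. Let $s_k$ be the smallest integer power of two satisfying
$$s_k^2\ge\max\{n/g_T(e_k)^2:k\in T,\ |T|\le l_0+1\}.$$

**Algorithm 1** (with tuning parameter $\lambda$).

**Step 1** (Screening). Fix $j$. A *pattern* is a vector $a\in\{-1,0,1\}^p$ with $a_j=0$ and at most $l_0$ nonzero entries. Every two distinct patterns $a,a'$, taken in lexicographic order, play one match.

Let $T=\{j\}\cup\operatorname{supp}a\cup\operatorname{supp}a'$. For each $k$ with $a_k\ne a'_k$, put $\sigma_k=\operatorname{sign}(a_k-a_k')$ and $d_k=\sigma_ke_k/s_k$. Let $m$ be the largest integer in $\{1,\ldots,l_0\}$ for which some sum $U=d_{k_1}+\cdots+d_{k_m}$, with repetitions allowed, satisfies
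$$n/g_T(U)^2\le192m.\tag{2.2}$$
Take the first such sum. The pattern $a$ wins if
$$\frac1{\sqrt m}\hat B_T\Big(\frac U{\sqrt m},\frac{e_j}{s_j}\Big)>\frac\lambda{2m}\sum_{i=1}^m\sigma_{k_i}(a_{k_i}+a'_{k_i}),\tag{2.3}$$
and $a'$ wins otherwise. Let $\hat A_j$ consist of $j$ and the support of the pattern that wins all its matches.

**Step 2** (Estimation). Set $\hat\theta_{jj}=\hat Q_{\hat A_j}(e_j)$. For $j<k$, set
$$\hat\theta_{jk}=\hat\theta_{kj}=s_js_k\hat B_{\hat A_j}(e_k/s_k,e_j/s_j)\quad\text{if }k\in\hat A_j,$$
and set both entries to zero otherwise. If anything above is undefined, return the identity matrix.

Selection by pairwise tests goes back to Le Cam and Birgé [3]. The purpose of (2.2) is to average over $m$ coefficients. We will show that only $p^{O(m)}$ tests with a given $m$ involve the true pattern, and that the averaging offsets the union bound over them.

The second method is designed for the case $M^{-1}I\preceq\Sigma\preceq I$. It combines the Huber loss [7], coordinate moves for sparse optimization [2], and the down-weighting filter of robust statistics [6]. Its tuning parameters are $\lambda$ and $R$. Put
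$$\bar\varepsilon=\varepsilon+\alpha^2,\qquad\beta=\bar\varepsilon R^2,\qquad\psi(r)=\max\{-R,\min\{r,R\}\},\qquad H(r)=\int_0^r\psi.$$

Suppose we have weights $\omega_i\in[0,1]$, scores $\tau_i\ge0$ and a bound $B$. The *filter* is triggered if $\sum_i\omega_i\tau_i>2B$. It then replaces each $\omega_i$ by $\omega_i(1-\tau_i/\tau_{\max})$, where $\tau_{\max}=\max\{\tau_i:\omega_i>0\}$.

The routine $\mathrm{Fit}(u,T_0)$ starts with all weights equal to one and has four stages.

(a) Apply the filters with scores $(y_{ik}^2-R^2)_+$ and bound $n\beta$, for $k=1,\ldots,p$, until none is triggered.

(b) Define
$$f(w)=\frac1n\sum_i\omega_iH(y_i^\top w)-u^\top w+(\|w\|-3M)_+^2,\qquad F(w)=f(w)+\lambda^2|\operatorname{supp}w\setminus T_0|.$$
A *move* replaces one coordinate $w_k$ by $0$ or by $w_k-\partial_kf(w)/5$. Starting from $w=0$, make moves that decrease $F$ by at least $\lambda^2/n$ until there are none. Put $T=T_0\cup\operatorname{supp}w$.

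(c) Let $v\in\mathbb R^T$ be a unit vector maximizing $\sum_i\omega_i(y_i^\top v)^2$. Apply the filter with scores $(y_i^\top v)^2$ and bound $2n$. If it is triggered, go back to (b).

(d) Return $T$ and
$$Q(u,T_0)=\Big(1-\frac{|T_0|}n\Big)\Big(2u^\top w-\frac1n\sum_i\min\{(y_i^\top w)^2,R^2\}\Big).$$

**Algorithm 2.**

**Step 1** (Screening). Let $\hat A_j$ be the set returned by $\mathrm{Fit}(e_j,\{j\})$.

**Step 2** (Selection and estimation). Put $\tilde\theta_{jj}=Q(e_j,\hat A_j)$. For every $j<k$, put
$$\tilde\theta_{jk}=\tilde\theta_{kj}=\tfrac14\{Q(e_j+e_k,\hat A_j\cup\hat A_k)-Q(e_j-e_k,\hat A_j\cup\hat A_k)\}.$$
Return $\hat\theta_{jk}=\tilde\theta_{jk}\mathbf 1\{|\tilde\theta_{jk}|>\lambda\}$.

Unlike the method of [24], Algorithm 2 does not need its screening step to retain every edge. The second step repairs the omissions.

## 3 Theoretical results

Define
$$\rho_{\min}=\min\Big\{\frac{|\theta_{jk}|}{\sqrt{\theta_{jj}\theta_{kk}}}:j\ne k,\ \theta_{jk}\ne0\Big\},$$
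with $\rho_{\min}=\infty$ for the empty graph. Algorithm 1 uses only the first of the following assumptions, and Algorithm 2 uses only the second.

(C.1) $|S_j|\le l_0$ for all $j$, where $l_0\ge1$ is a known integer.

(C.2) $M^{-1}I\preceq\Sigma\preceq I$ for a known $M\ge1$.

Any known bounds on the spectrum can be put in the form (C.2) by rescaling the data. In all upper bounds below, a single event for the clean sample ensures the conclusion for every admissible corruption.

**Theorem 3.1.** *There are absolute constants $K_1,K_2$ with the following property. Suppose that* (C.1) *holds and $\varepsilon\le1/100$. Set $\lambda=K_1(\alpha+\varepsilon)$, and assume*
$$\rho_{\min}\ge256\lambda,\qquad n\ge K_2\{l_0\log p+\log(1/\delta)\}.\tag{3.1}$$
*Then, with probability at least $1-\delta/2$, Step* 1 *of Algorithm* 1 *gives $\hat A_j=N_j$ for all $j$.*

Our main result is sign consistency at the threshold (1.2).

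**Theorem 3.2.** *Under the assumptions of Theorem* 3.1, *with probability at least $1-\delta$, the output of Algorithm* 1 *satisfies*
$$\operatorname{sign}(\hat\theta_{jk})=\operatorname{sign}(\theta_{jk})\quad\text{and}\quad|\hat\theta_{jk}-\theta_{jk}|\le\lambda\sqrt{\theta_{jj}\theta_{kk}}\qquad\text{for all }j,k.$$

To compare with [24], take unit variances, $\varepsilon=0$ and $\delta=1/(2p)$. Since $\Gamma_{SS}\operatorname{vec}(\Theta)_S=\operatorname{vec}(\Sigma)_S$, we have $1\le\theta_{jj}\le K(\Gamma)$, and hence $\rho_{\min}\ge\theta_{\min}/K(\Gamma)$. Thus (1.1) implies (3.1) up to absolute constants. Besides allowing corruption, Theorem 3.2 drops conditions (C.2)–(C.4) of [24] and the matrix norms, and replaces $l_0^2$ by $l_0$.

A Frobenius bound follows. Write $q$ for the number of nonzero off-diagonal entries of $\Theta$.

**Theorem 3.3.** *On the event of Theorem* 3.2,
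$$\|\hat\Theta-\Theta\|_F\le K_1\big(\max_j\theta_{jj}\big)\sqrt{p+q}\,(\alpha+\varepsilon).$$

The next result shows that the signal condition cannot be weakened by more than a constant. It combines standard arguments for graph selection [22] and for contamination [5].

**Theorem 3.4.** *Let $0<\rho\le1/2$. Suppose that an estimator recovers all signs with probability at least $1-\delta$, against every adversary, for every Gaussian model with maximum degree at most one, $\frac12I\preceq\Sigma\preceq\frac32I$ and $\rho_{\min}\ge\rho$. Then $\rho\ge(\alpha+\varepsilon)/7$.*

If the condition number of $\Sigma$ is at most $M$, then $P=(\theta_{jk}/\sqrt{\theta_{jj}\theta_{kk}})$ satisfies $P^2\preceq MP$. When $\rho_{\min}\ge\rho$, this gives $|S_j|\rho^2\le(P^2)_{jj}\le M$, so we may take $l_0=\lceil M/\rho^2\rceil$. For fixed $M\ge3$, Theorems 3.2 and 3.4 therefore determine the limits of this class with no separate sparsity assumption. The optimal sample size is of order $\rho^{-2}\log(p/\delta)$, the largest tolerable corruption is of order $\rho$, and one estimator achieves both at once.

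Finally, we turn to polynomial time. Running time is measured in arithmetic operations and eigenvector computations. The minimum defining $\theta_{\min}$ includes the diagonal.

**Theorem 3.5.** *Suppose that* (C.2) *holds. There are constants $K_3,K_4,K_5$, depending only on $M$, with the following property. Set*
$$\lambda=K_4\{\alpha+\varepsilon\log(e/\varepsilon)\},\qquad R=K_3\sqrt{\log(e/\bar\varepsilon)},$$
*where $\varepsilon\log(e/\varepsilon)=0$ at $\varepsilon=0$, and assume $\theta_{\min}\ge K_5\lambda$. Then Algorithm* 2 *runs in time polynomial in $n$ and $p$. With probability at least $1-\delta$,*
$$\operatorname{sign}(\hat\theta_{jk})=\operatorname{sign}(\theta_{jk})\quad\text{and}\quad|\hat\theta_{jk}-\theta_{jk}|\le\lambda\qquad\text{for all }j,k.$$

## 4 Examples

We compare the bounds analytically on two models, taking $\delta=1/(2p)$.

**Model 1** (Hubs). Let $\Theta=2I+A/\sqrt{l_0}$, where $A$ is the adjacency matrix of disjoint stars with $l_0$ leaves each. Then (C.2) holds with $M=3$, and $\rho_{\min}=1/(2\sqrt{l_0})$. On clean data, the guarantees of [14, 24] need $n\gtrsim l_0^2\log p$, and the debiasing bound of [8] needs $n\gtrsim l_0^{3/2}\log p$. An error bound containing $\sqrt{l_0}\,\varepsilon$ identifies the edges only if $\varepsilon\lesssim1/l_0$.

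Theorem 3.2 permits $n\asymp l_0\log p$ together with $\varepsilon\asymp l_0^{-1/2}$. Theorem 3.5 permits the same sample size in polynomial time, with $\varepsilon\asymp l_0^{-1/2}/\log(el_0)$.

**Model 2** (Random walk). Let $\Sigma_{jk}=\min\{j,k\}$. The graph is a path and $\rho_{\min}\ge1/2$. The largest eigenvalue of $\Sigma$ diverges with $p$ even after standardization, so the conditions of [8, 19, 24] fail. Theorem 3.2 gives sign recovery from $O(\log p)$ observations, a small constant fraction of which may be arbitrary.

## 5 Summary

We have determined, up to absolute constants, the edge strength needed for sign recovery from adversarially corrupted Gaussian data when $n\gtrsim l_0\log p$. The result holds for every sparse concentration matrix, whatever its conditioning. With a bounded spectrum, the optimal sample size is also attained in polynomial time.

Some limitations remain. Algorithm 1 takes exponential time. Algorithm 2 needs (C.2), which is stronger than the eigenvalue conditions in [24], and we do not know whether its factor $\log(e/\varepsilon)$ can be removed. For unbounded condition numbers, we do not claim that $n\gtrsim l_0\log p$ is necessary. The constants have not been optimized, and the estimates are not constrained to be positive definite.

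## Appendix A

Write $\hat\Sigma=X^\top X/n$ for the clean sample covariance. We use the following standard facts, for $t\ge1$. See [4, 21] for the first three and [15, Theorem 3.2.12] for the last.

- **(F1)** Over a class of sets of VC dimension $V$, empirical and true probabilities differ by at most $C\sqrt{(V+t)/n}$, with probability at least $1-e^{-t}$.
- **(F2)** The singular values of an $n\times D$ standard Gaussian matrix, $D\le n$, lie within $\sqrt D+\sqrt{2t}$ of $\sqrt n$, with probability at least $1-2e^{-t}$.
- **(F3)** An $L$-Lipschitz function of a standard Gaussian vector lies within $L\sqrt{2t}$ of its mean, with probability at least $1-2e^{-t}$.
- **(F4)** For fixed nonzero $u\in\mathbb R^T$ with $|T|\le n$, the ratio $n\|u\|_T^2/\{u^\top(\hat\Sigma_{TT})^{-1}u\}$ has the $\chi^2_{n-|T|+1}$ distribution.

Through the proof of Theorem 3.4, $C$ denotes an absolute constant that may change from line to line.

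**Lemma A.1.** *Fix $T$ and $t\ge1$, and suppose $n\ge C(|T|+t)$. With probability at least $1-e^{-t}$, all nonzero $v\in\mathbb R^T$ and all $r\ge0$ satisfy*
$$\Big|\frac1n\#\{i:|x_i^\top v|\le r\|v\|_\Sigma\}-\mathrm P(|\mathcal N(0,1)|\le r)\Big|\le\frac1{100},\tag{A.1}$$
$$\tfrac12\|v\|_\Sigma^2\le v^\top\hat\Sigma v\le2\|v\|_\Sigma^2.\tag{A.2}$$
*If $D\ge1$ and $n\ge C\{D\log p+\log(1/\delta)\}$, then the event $\mathcal E_D$ that these bounds hold for all $|T|\le D$ has probability at least $1-\delta/4$.*

*Proof.* A slab is an intersection of two half-spaces, so slabs in $\mathbb R^T$ have VC dimension at most $C|T|$. Apply (F1) for (A.1) and (F2) for (A.2). The last assertion is a union bound over at most $(p+1)^D$ sets. □

**Lemma A.2.** *Let $\varepsilon\le1/100$ and $n\ge4$. If* (A.1) *holds on $\mathbb R^T$, then for every corruption and every nonzero $u\in\mathbb R^T$,*
$$\|u\|_T^2\le n/g_T(u)^2\le64\|u\|_T^2.\tag{A.3}$$
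*Moreover, fix $T$, $u$ and $t\ge1$ with $n\ge C(|T|+t)$. With probability at least $1-e^{-t}$, every corruption satisfies*
$$|\hat Q_T(u)-\|u\|_T^2|\le C(\sqrt{t/n}+\varepsilon)\|u\|_T^2.\tag{A.4}$$

*Proof.* Let $v\in\mathbb R^T$ with $\|v\|_\Sigma=1$. The normal probabilities in (A.1) are less than $0.2$ at $r=1/4$ and greater than $0.68$ at $r=1$. Hence each of $Xv$ and $Yv$ has fewer than $n/4$ entries of modulus at most $1/4$, and at least $h$ entries of modulus at most $1$. Therefore
$$\sqrt n/8\le\|Xv\|_{(h)},\ \|Yv\|_{(h)}\le\sqrt n.\tag{A.5}$$
Since $\min\{\|w\|_\Sigma:w\in\mathbb R^T,\ u^\top w=1\}=1/\|u\|_T$, homogeneity gives (A.3).

Truncating the entries at modulus $1$ changes neither quantity in (A.5). After truncation, the two vectors of squared entries differ by at most $\varepsilon n$ in $\ell_1$ norm. So the squares of the two quantities differ by at most $\varepsilon n$. Dividing by their sum and using homogeneity, we get
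$$\big|\|Yw\|_{(h)}-\|Xw\|_{(h)}\big|\le4\varepsilon\sqrt n\,\|w\|_\Sigma\qquad(w\in\mathbb R^T).\tag{A.6}$$

To prove (A.4), make a linear change of variables and rescale $u$, so that $\Sigma_{TT}=I$ and $u=e_1$. By (A.5), the minimum defining $g_T(u)$ lies in $[\sqrt n/8,\sqrt n]$ and may be restricted to $\|w\|\le8$. Put
$$\phi(X)=\min\{\|Xw\|_{(h)}:w\in\mathbb R^T,\ w_1=1,\ \|w\|\le8\}.$$
Then (A.6) gives $|g_T(u)-\phi(X)|\le32\varepsilon\sqrt n$.

The function $\phi$ is a minimum of functions that are $8$-Lipschitz in the Frobenius norm, and its mean is $\mu_{|T|}$. Apply Lemma A.1 with $t+1$ and (F3) with $t+2$. With probability at least $1-e^{-t}$,
$$\Big|\frac{\mu_{|T|}}{g_T(u)}-1\Big|\le\frac8{\sqrt n}\Big(8\sqrt{2(t+2)}+32\varepsilon\sqrt n\Big).$$
The right side is bounded by an absolute constant, so squaring the ratio gives (A.4). □

For the next lemma and the proofs of Theorems 3.1–3.3, we work on $\mathcal E_{2l_0+1}$. By (2.1), $\|e_k\|_T^2\le\theta_{kk}$, with equality for $T=N_k$. Thus (A.3) gives
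$$\sqrt{\theta_{kk}}\le s_k<16\sqrt{\theta_{kk}}.\tag{A.7}$$
In particular, $s_k$ belongs to a deterministic set of four numbers. Also $\|d_k\|_T\le1$ in every match, so (2.2) holds with $m=1$.

Call $a$ the *true pattern* of node $j$ if $a_k=\operatorname{sign}(\theta_{jk})$ for $k\ne j$. The following count uses the perceptron argument [16] and a greedy form of Maurey's sparse approximation; see [25] for its use in covering bounds.

**Lemma A.3.** *For each $j$ and $m\le l_0$, there is a deterministic family of at most $(2p+1)^{12m}$ sets with the following property. On $\mathcal E_{2l_0+1}$, it contains the set $T$ of every match that involves the true pattern of $j$ and selects the integer $m$.*

*Proof.* If $m=l_0$, take all sets formed by adding at most $l_0$ indices to $N_j$. There are at most $(p+1)^m$ of them.

Suppose $m<l_0$. Let $m'$ be the largest integer in $\{1,\ldots,l_0\}$ such that some sum $U'$ of $m'$ of the vectors $d_k$ has $\|U'\|_T^2\le3m'$. By (A.3), this sum satisfies (2.2) with $m'$ in place of $m$. Hence $m'\le m<l_0$.

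By maximality, $\|U'+d_k\|_T^2>\|U'\|_T^2+3$ at every $k$ where the patterns disagree. Since $\|d_k\|_T\le1$, the vector $z=(\Sigma_{TT})^{-1}U'$ satisfies $d_k^\top z>1$ at these $k$. The patterns disagree throughout $T\setminus N_j$, so
$$\|z\|_\Sigma^2\le3m,\qquad|z_k|>\sqrt{\theta_{kk}}\quad(k\in T\setminus N_j),\qquad z_k=0\quad(k\notin T).\tag{A.8}$$

Put $\zeta=\Sigma^{1/2}z$ and $b_k=\Theta^{1/2}e_k/\sqrt{\theta_{kk}}$. Then $\|b_k\|=1$ and $\zeta^\top b_k=z_k/\sqrt{\theta_{kk}}$. Start from $\zeta'=0$. As long as some $k\le p$ has $|(\zeta-\zeta')^\top b_k|\ge1/2$, add $\pm b_k/2$ to $\zeta'$, using the sign of this inner product. Each addition decreases $\|\zeta-\zeta'\|^2$ by at least $1/4$, so there are at most $12m$ additions. At the end, (A.8) shows that
$$T=N_j\cup\{k:|\zeta'^\top b_k|\ge1/2\}.$$
The vectors $b_k$ are deterministic, and they generate at most $(2p+1)^{12m}$ possible values of $\zeta'$. □

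**Proof of Theorem 3.1.** Consider the matches that involve a true pattern and select the integer $m$. By Lemma A.3 and (A.7), the tuple $(j,s_j,T,U)$ lies in a deterministic family of size at most
$$4p\,(2p+1)^{12m}(8p)^m\le(8p)^{14m}\le p^{56m}.$$
We keep only tuples with $|T|\le2l_0+1$ and $\operatorname{supp}U\subseteq T\setminus\{j\}$.

For each tuple, apply (A.4) to the two vectors $U/\sqrt m\pm e_j/s_j$, with
$$t_m=57m\log p+\log(8/\delta).$$
Condition (3.1) allows this when $K_2$ is large. The total failure probability is at most $\sum_{m\ge1}2p^{56m}e^{-t_m}\le\delta/4$. Together with $\mathcal E_{2l_0+1}$, these bounds hold with probability at least $1-\delta/2$.

In each match under consideration, (2.2) and (A.3) give $\|U/\sqrt m\|_T^2\le192$, and we also have $\|e_j/s_j\|_T\le1$. Put $r_k=\theta_{jk}/(s_js_k)$. Since $N_j\subseteq T$, polarization and (2.1) yield
$$\Big|\frac1{\sqrt m}\hat B_T\Big(\frac U{\sqrt m},\frac{e_j}{s_j}\Big)-\frac1m\sum_{i=1}^m\sigma_{k_i}r_{k_i}\Big|\le\frac C{\sqrt m}\Big(\sqrt{\frac{t_m}n}+\varepsilon\Big)\le C(\alpha+\varepsilon)<\frac\lambda2,\tag{A.9}$$
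provided that $K_1$ is large.

By (A.7) and (3.1), $|r_k|\ge\lambda$ for $k\in S_j$. Suppose that $a$ is the true pattern and $a_k\ne a'_k$. If $a_k\ne0$, then $\sigma_k=a_k$. If $a_k=0$, then $r_k=0$. In both cases,
$$\sigma_kr_k\ge\lambda\sigma_ka_k\ge\frac\lambda2\sigma_k(a_k+a_k')+\frac\lambda2.$$
Averaging and using (A.9) shows that (2.3) holds. If instead $a'$ is the true pattern, then
$$\sigma_kr_k\le\lambda\sigma_ka'_k\le\frac\lambda2\sigma_k(a_k+a_k')-\frac\lambda2,$$
and (2.3) fails. The true pattern therefore wins all its matches, and $\hat A_j=N_j$. □

**Proof of Theorem 3.2.** Work on the event of the preceding proof. Step 2 evaluates $\hat Q_{N_j}$ only at $e_j$ and at $e_k/s_k\pm e_j/s_j$. By (A.7), these evaluations belong to a deterministic family of size at most $33p^2$. Apply (A.4) to all of them with $t=t_1$, at an additional failure probability of at most $\delta/8$.

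For $k\in N_j$, we obtain
$$|\hat\theta_{jk}-\theta_{jk}|\le Cs_js_k(\alpha+\varepsilon)\le\lambda\sqrt{\theta_{jj}\theta_{kk}}$$
when $K_1$ is large. All other entries are estimated by zero, which is their true value. The diagonal estimates are positive, and $\rho_{\min}>\lambda$ gives the remaining signs. □

**Proof of Theorem 3.3.** The matrix $\hat\Theta-\Theta$ has at most $p+q$ nonzero entries, each of modulus at most $\lambda\max_j\theta_{jj}$. □

**Proof of Theorem 3.4.** Let $P_0=\mathcal N_p(0,I)$. For $1\le l\le L=\lfloor p/2\rfloor$, obtain $P_l$ from $P_0$ by giving coordinates $2l-1$ and $2l$ correlation $\rho$. These models are admissible, and
$$\mathrm{KL}(P_l\|P_0)=-\tfrac12\log(1-\rho^2)\le\rho^2.$$

First consider clean data. Let $A_l$ be the event that the estimator returns the graph of $P_l$. These events are disjoint, so some $l\ge1$ has $P_0^n(A_l)\le\delta/L$, while $P_l^n(A_l)\ge3/4$. By data processing,
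$$n\rho^2\ge\tfrac34\log(L/\delta)-\log2\ge\tfrac14\log(L/\delta)\ge\tfrac18\log(p/\delta).$$
Hence $\alpha\le3\rho$.

Next suppose that $\varepsilon\ge4\rho$. By Pinsker's inequality, samples from $P_0$ and $P_1$ can be coupled so that the expected number of differing rows is at most $\rho n$. With probability at least $3/4$, this number is at most $\varepsilon n$. In that case let the adversary turn the $P_0$ sample into the $P_1$ sample. Under $P_0$, the estimator then reports an edge with probability at least $1/2>\delta$, a contradiction. Thus $\alpha+\varepsilon\le7\rho$. □

We now prove Theorem 3.5. From here on, $C$ may depend on $M$, but not on $K_3,K_4,K_5$. We choose these three constants sufficiently large, in that order.

Since $\theta_{\min}\le M$, we have $\lambda\le M/K_5$, so $\lambda$, $\alpha$ and $\varepsilon$ are small. Also $\bar\varepsilon\log(e/\bar\varepsilon)\le\varepsilon\log(e/\varepsilon)+2\alpha$. We may therefore assume
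$$\alpha\le\frac\lambda{K_4},\qquad\frac1n\le\beta\le\frac{2K_3^2}{K_4}\lambda\le\frac\lambda2\le\frac13,\qquad n\ge\max\{100,\lambda^{-2}\}.\tag{A.10}$$
Moreover, $|N_j|\le\|\Theta e_j\|^2/\theta_{\min}^2\le\lambda^{-2}$. Put $D=31M\lambda^{-2}$. Then $D\log p+\log(1/\delta)\le Cn/K_4^2$, so $\mathrm P(\mathcal E_D)\ge1-\delta/4$.

As in the analysis of nonconvex penalties [12], we compare a stationary point with an oracle fit. An *oracle pair* $(u,T^\circ)$ is either $(e_j,N_j)$ or $(e_j\pm e_k,N_j\cup N_k)$ with $j<k$. Its clean oracle solution is
$$w^\circ=(\hat\Sigma_{T^\circ T^\circ})^{-1}u.$$
On $\mathcal E_D$, we have $\|w^\circ\|\le3M$ and $\|Xw^\circ\|^2=nu^\top w^\circ\le4Mn$.

**Lemma A.4.** *With probability at least $1-\delta$, the event $\mathcal E_D$ holds and, for all oracle pairs and all $k$,*
$$|(1-|T^\circ|/n)u^\top w^\circ-u^\top\Theta u|\le C\alpha,\tag{A.11}$$
$$\|\hat\Sigma w^\circ-u\|_\infty\le C\alpha,\tag{A.12}$$
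$$\sum_i\big(2(x_i^\top w^\circ)^2-R^2\big)_+\le n\beta,\qquad\sum_i(x_{ik}^2-R^2)_+\le n\beta.\tag{A.13}$$
*On the same event, the solution for $(e_j,N_j)$ satisfies $|w_k^\circ|\ge\theta_{\min}/2$ for all $k\in N_j$.*

*Proof.* We take a union bound over $O(p^4)$ events. Each has failure probability $O(e^{-t})$, where $t$ is a large absolute multiple of $\log(p/\delta)$.

Since $|T^\circ|\le n/2$, fact (F4) and chi-squared concentration give
$$\big|(1-|T^\circ|/n)v^\top(\hat\Sigma_{T^\circ T^\circ})^{-1}v-\|v\|_{T^\circ}^2\big|\le C\alpha$$
for all $v\in\mathbb R^{T^\circ}$ of the form $e_a$ or $e_a\pm e_b$. Taking $v=u$ and using (2.1) proves (A.11). For the pair $(e_j,N_j)$, polarization gives $|(1-|N_j|/n)w_k^\circ-\theta_{jk}|\le C\alpha$. This proves the last assertion of the lemma.

The vector in (A.12) vanishes on $T^\circ$. For $k\notin T^\circ$, write the $k$-th column of $X$ as $Xc+\eta$, where $c=(\Sigma_{T^\circ T^\circ})^{-1}\Sigma_{T^\circ k}$. The entries of $\eta$ are independent centered Gaussians of variance at most one, independent of the columns in $T^\circ$. By (2.1),
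$$c^\top\hat\Sigma w^\circ=c^\top u=(\Sigma\Theta u)_k=0.$$
Hence $(\hat\Sigma w^\circ-u)_k=\eta^\top Xw^\circ/n$. Given the columns in $T^\circ$, this is a centered Gaussian with variance at most $\|Xw^\circ\|^2/n^2$. This proves (A.12).

For (A.13), let $\xi$ be standard Gaussian in $\mathbb R^n$, and let $r^2\ge4\log(e/\bar\varepsilon)$. Then
$$\mathrm E\exp\{(\xi_i^2-r^2)_+/4\}\le1+\sqrt2e^{-r^2/4}\le1+\bar\varepsilon.$$
So, with probability at least $1-e^{-t}$,
$$\sum_i(\xi_i^2-r^2)_+\le4(n\bar\varepsilon+t)\le Cn\bar\varepsilon.\tag{A.14}$$
Since $\beta\ge K_3^2\bar\varepsilon$, this gives the second bound in (A.13).

Multiplying $X$ on the left by an orthogonal matrix preserves its law and leaves $w^\circ$ unchanged. Thus $Xw^\circ$ has a uniform direction, and can be represented as $\|Xw^\circ\|\xi/\|\xi\|$. With probability at least $1-e^{-n/16}\ge1-e^{-t}$, we have $\|\xi\|^2\ge n/2$. On $\mathcal E_D$ it follows that $2(x_i^\top w^\circ)^2\le16M\xi_i^2$. Now use (A.14) with $r^2=R^2/(16M)$ and $K_3$ large. □

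The rest of the argument is deterministic on the event of Lemma A.4. Let $O=\{i:y_i\ne x_i\}$.

**Lemma A.5.** *Every call of* Fit *in Algorithm* 2 *takes polynomial time and ends with $\|w\|\le6M$ and $|T|\le29M\lambda^{-2}$. On the event of Lemma* A.4, *its final weights satisfy*
$$\sum_{i\notin O}(1-\omega_i)\le\varepsilon n,\qquad\max_k\sum_{i\in O}\omega_iy_{ik}^2\le3n\beta,\qquad\sum_i\omega_i(y_i^\top v)^2\le4n\|v\|^2\quad(v\in\mathbb R^T).\tag{A.15}$$
*On the same event, the final point $w$ and the gradient $g=\nabla f(w)$ satisfy*
$$\sum_{k\in T}g_k^2\le C\beta,\qquad|g_k|\le4\lambda\quad(k\notin T),\qquad|w_k|\ge\lambda/2\quad(k\in T\setminus T_0).\tag{A.16}$$

*Proof.* Throughout stage (b), $F(w)\le F(0)=0$. Since $H\ge0$ and $\|u\|\le\sqrt2$,
$$(\|w\|-3M)_+^2+\lambda^2|\operatorname{supp}w\setminus T_0|\le\sqrt2\|w\|.$$
It follows that $\|w\|\le6M$, $F(w)\ge-9M$ and $|\operatorname{supp}w\setminus T_0|\le9M\lambda^{-2}$. Thus $|\hat A_j|\le10M\lambda^{-2}$, and $|T|\le29M\lambda^{-2}$ at all times.

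Each pass through (b) makes at most $9Mn/\lambda^2\le9Mn^2$ moves. Each triggered filter sets a positive weight to zero, so at most $n$ filters are triggered. This proves the running time.

By (A.13) and (A.2), every filter has $\sum_{i\notin O}\tau_i\le B$. A triggered filter therefore removes at least as much weight from $O$ as from its complement. This proves the first bound in (A.15). The stopping rule in (a) gives $\sum_{i\in O}\omega_iy_{ik}^2\le\varepsilon nR^2+2n\beta\le3n\beta$, which persists as the weights decrease. The third bound is the stopping rule in (c).

The squared distance to a ball has a $2$-Lipschitz gradient. Hence $\partial_kf$ is Lipschitz in $w_k$ with constant at most $2+3\beta+2\le5$. The gradient move at $k$ thus decreases $f$ by at least $g_k^2/10$. It does not increase the cardinality penalty if $k\in T$, and increases it by at most $\lambda^2$ otherwise. At termination,
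$$g_k^2\le10\lambda^2/n\quad(k\in T),\qquad g_k^2\le10\lambda^2(1+1/n)\quad(k\notin T).$$
With (A.10), these give the first two bounds in (A.16).

Finally, suppose $k\in T\setminus T_0$ and $|w_k|<\lambda/2$. Setting $w_k$ to zero would change $F$ by at most
$$|g_kw_k|+\tfrac52w_k^2-\lambda^2\le\big(\tfrac16+\tfrac58-1\big)\lambda^2<-\lambda^2/n.$$
This contradicts termination. □

**Lemma A.6.** *On the event of Lemma* A.4, *consider a call $\mathrm{Fit}(u,T_0)$ of Algorithm* 2 *and the corresponding oracle pair $(u,T^\circ)$. Then $\Delta=w-w^\circ$ satisfies*
$$\frac{\|\Delta\|^2}{16M}\le C\sqrt\beta\,\|\Delta\|+5\lambda\sum_{k\in T^\circ\setminus T}|\Delta_k|+C\alpha\sum_{k\in T\setminus T^\circ}|\Delta_k|.\tag{A.17}$$

*Proof.* We may assume $\Delta\ne0$. The vectors $w,w^\circ,\Delta$ have at most $D$ nonzero entries. Put
$$G(w)=\frac1n\sum_ix_i\psi(x_i^\top w)-u.$$
By (A.2), at most $90M^2n/R^2\le n/4$ indices have $|x_i^\top w|>R$ or $|x_i^\top w^\circ|>R$. By (A.1), at least $n/2$ indices have $|x_i^\top\Delta|\ge\|\Delta\|_\Sigma/2$. Since $\psi$ is nondecreasing and is the identity on $[-R,R]$,
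$$\Delta^\top\{G(w)-G(w^\circ)\}\ge\frac{\|\Delta\|_\Sigma^2}{16}\ge\frac{\|\Delta\|^2}{16M}.\tag{A.18}$$

Set $\tilde\omega_i=\omega_i\mathbf 1\{i\notin O\}$. Then $g=G(w)+z-z'+z''$, where
$$z=\frac1n\sum_{i\in O}\omega_iy_i\psi(y_i^\top w),\qquad z'=\frac1n\sum_i(1-\tilde\omega_i)x_i\psi(x_i^\top w),$$
and $z''$ is the gradient of $(\|w\|-3M)_+^2$. This last function is convex and is minimized at $w^\circ$, so $\Delta^\top z''\ge0$.

We have $|\psi|\le R$, $\varepsilon R^2\le\beta$ and $\sum_i(1-\tilde\omega_i)\le2\varepsilon n$. The Cauchy–Schwarz inequality, (A.15) and (A.2) therefore give
$$\|z_T\|\le2\sqrt\beta,\qquad\|z\|_\infty\le2\beta\le\lambda,\qquad|\Delta^\top z'|\le2\sqrt\beta\,\|\Delta\|.$$
Splitting $\Delta$ between $T$ and $T^\circ\setminus T$ and using (A.16), we find
$$\Delta^\top G(w)\le\Delta^\top(g-z+z')\le C\sqrt\beta\,\|\Delta\|+5\lambda\sum_{k\in T^\circ\setminus T}|\Delta_k|.\tag{A.19}$$

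On the other hand,
$$G(w^\circ)=(\hat\Sigma w^\circ-u)+\frac1n\sum_ix_i\{\psi(x_i^\top w^\circ)-x_i^\top w^\circ\}.$$
The first term vanishes on $T^\circ$ and obeys (A.12). For the second, use $(\psi(r)-r)^2\le(2r^2-R^2)_+$, (A.13), (A.2) and the Cauchy–Schwarz inequality. This yields
$$|\Delta^\top G(w^\circ)|\le C\alpha\sum_{k\in T\setminus T^\circ}|\Delta_k|+\sqrt{2\beta}\,\|\Delta\|.$$
Combining this with (A.18) and (A.19) proves (A.17). □

**Proof of Theorem 3.5.** There are $O(p^2)$ calls of Fit, so Lemma A.5 gives the running time. Work on the event of Lemma A.4.

First consider Step 1, where $T_0=\{j\}$ and $T^\circ=N_j$. For $k\in T^\circ\setminus T$, Lemma A.4 gives $|\Delta_k|=|w_k^\circ|\ge K_5\lambda/2$. For $k\in T\setminus T^\circ$, (A.16) gives $|\Delta_k|=|w_k|\ge\lambda/2$. The last two terms of (A.17) are thus at most
$$\Big(\frac{10}{K_5}+\frac{2C}{K_4}\Big)\|\Delta\|^2\le\frac{\|\Delta\|^2}{32M}.$$
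Hence $\|\Delta\|^2\le C\beta$. Each index in the symmetric difference of $T$ and $T^\circ$ contributes at least $\lambda^2/4$ to $\|\Delta\|^2$. Therefore
$$|\hat A_j\,\triangle\,N_j|\le C\beta/\lambda^2\qquad\text{for all }j.\tag{A.20}$$

Now consider a call in Step 2. By (A.20), the set $J=T_0\,\triangle\,T^\circ$ has at most $C\beta/\lambda^2$ elements, so
$$\lambda\sum_{k\in J}|\Delta_k|\le C\sqrt\beta\,\|\Delta\|.$$
We have $T^\circ\setminus T\subseteq J$. An index in $T\setminus T^\circ$ either belongs to $J$, or lies outside $T_0$ and has $|\Delta_k|\ge\lambda/2$. Substituting in (A.17) and absorbing the quadratic term as before gives
$$\|\Delta\|^2\le C\beta,\qquad\sum_{k\in T\setminus T^\circ}|\Delta_k|\le C\beta/\lambda.\tag{A.21}$$

It remains to evaluate the output of stage (d). Since $(x_i^\top w)^2\le2(x_i^\top w^\circ)^2+2(x_i^\top\Delta)^2$, the bounds (A.13), (A.2) and (A.21) imply
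$$\Big|\frac1n\sum_i\min\{(y_i^\top w)^2,R^2\}-w^\top\hat\Sigma w\Big|\le\varepsilon R^2+\frac1n\sum_i\big((x_i^\top w)^2-R^2\big)_+\le2\beta+4\|\Delta\|^2\le C\beta.$$
We also have the identity
$$2u^\top w-w^\top\hat\Sigma w=u^\top w^\circ-2\Delta^\top(\hat\Sigma w^\circ-u)-\Delta^\top\hat\Sigma\Delta.$$
The vector $\hat\Sigma w^\circ-u$ vanishes on $T^\circ$. By (A.12), (A.21) and (A.2), the last two terms therefore have modulus at most $C\beta$. Finally, $|u^\top w^\circ|\le4M$ and $\big||T_0|-|T^\circ|\big|/n\le C\beta/(n\lambda^2)\le C\beta$. Together with (A.11), these estimates give
$$|Q(u,T_0)-u^\top\Theta u|\le C(\alpha+\beta)\le\lambda,$$
where the last inequality follows from (A.10) for $K_4$ large.

By polarization, $|\tilde\theta_{jk}-\theta_{jk}|\le\lambda$ for all $j,k$. Since $\theta_{\min}>2\lambda$, thresholding removes exactly the zero entries of $\Theta$ and preserves the signs of all the others. □
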